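# Distributed Covering and Packing in Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuhn and Wattenhofer showed that covering and packing linear programs can be approximated with small messages in a number of rounds proportional to the product of the logarithms of the two maximum degrees of the constraint graph. We show that the smaller degree can be replaced by the arboricity. Suppose that the nodes know upper bounds $\alpha,\Delta\ge2$ on the arboricity and the maximum degree. We give a deterministic algorithm that computes $(1+\varepsilon)$-approximate primal and dual solutions in $O(\log\alpha\log\Delta/\varepsilon)$ rounds, for arbitrary non-negative coefficients. After an initial exchange of coefficients, all messages have $O(\log(\Delta/\varepsilon))$ bits. For bounded arboricity and fixed $\varepsilon$, the running time drops from quadratic to linear in $\log\Delta$, which is optimal up to a factor $O(\log\log\Delta)$. A second algorithm achieves any ratio $\beta\ge2$ in $O(\lceil\log_\beta\alpha\rceil\lceil\log_\beta\Delta\rceil)$ rounds. Randomized rounding then gives faster logarithmic approximations of weighted set cover and dominating set in sparse networks.

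## 1 Introduction

Many optimization problems in networks relax to a covering or a packing linear program (LP). Each variable and each constraint belongs to a node, and a variable can communicate with the constraints in which it occurs. The question is how many rounds these nodes need to agree on a nearly optimal solution.

Kuhn and Wattenhofer [14] gave an answer that does not depend on the size of the network. Their deterministic algorithm uses small messages and computes a $(1+\varepsilon)$-approximation in $O(\log(\rho\Delta_p)\log(\rho\Delta_d)/\varepsilon^4)$ rounds. Here $\Delta_p$ and $\Delta_d$ are the maximum degrees of the primal and dual nodes, and $\rho$ is the ratio of the largest to the smallest non-zero coefficient. Maximum degrees, however, say little about how dense a network is. A sparse network may have hubs on both sides, and then the bound is as large as for a dense network. This happens already for the dominating set LP of a sparse graph with a single hub.

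We show that one of the two degrees can be replaced by the arboricity, the least number of forests that cover the edges. Given upper bounds $\alpha,\Delta\ge2$ on the arboricity and the maximum degree, our main algorithm computes a $(1+\varepsilon)$-approximation of both LPs in

$$O\!\left(\frac{\log\alpha\cdot\log\Delta}{\varepsilon}\right)$$

rounds (Corollary 4.8). It is deterministic, its running time is independent of the coefficients, and after the coefficients have been exchanged it sends only messages of $O(\log(\Delta/\varepsilon))$ bits. The arboricity is at most $\min\{\Delta_p,\Delta_d\}$, so the bound is never worse than that of [14]. For bounded arboricity it is $O(\log\Delta/\varepsilon)$, while $\Omega(\log\Delta/\log\log\Delta)$ rounds are necessary even for arboricity two and a constant ratio [13]. The result follows from a more general statement about networks that are a union of a few subgraphs with different degree bounds (Theorem 4.7). That statement also lets us replace both maximum degrees by average degrees of subgraphs, at a small cost (Corollary 4.9).

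The idea is as follows. In a sparse network, every edge can be assigned to one of its endpoints so that no node receives more than $\alpha$ edges. A variable whose value is below a $1/\alpha$ fraction of its range has little effect on the neighbors to which its edges are assigned. We therefore let a variable move quickly while it is small, and slowly in the top part of its range, which spans only a factor $\alpha$. On every edge, a fast variable then interacts significantly only with a slow one, and this keeps the iteration stable. The assignment of the edges is used only in the analysis.

The main theorem of [14] also trades the approximation ratio against time. We improve this part as well: under the same assumptions, every ratio $\beta\ge2$ can be achieved in $O(\lceil\log_\beta\alpha\rceil\lceil\log_\beta\Delta\rceil)$ rounds (Theorem 5.2). For bounded arboricity, $k$ rounds thus give ratio $\Delta^{O(1/k)}$ for $k\le\log\Delta$, in place of $\Delta^{O(1/\sqrt k)}$.

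Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the main algorithm and Section 5 the algorithm for large ratios. Section 6 treats integer problems, and Section 7 concludes.

## 2 Related Work

The distributed study of positive LPs goes back to Papadimitriou and Yannakakis [20]. Bartal, Byers and Raz [6], building on the parallel algorithm of Luby and Nisan [18], obtained a $(1+\varepsilon)$-approximation in time polylogarithmic in the size of the LP. The algorithm of [14] also appears in the work of Kuhn, Moscibroda and Wattenhofer [12]. Both papers additionally give a constant approximation with unbounded messages in time logarithmic in the number of variables. Lower bounds are proved in [13].

Later algorithms are stateless [5] or have a better dependence on $\varepsilon$ [3, 19]. Diakonikolas and Kornowski [9] recently reached a linear dependence on $1/\varepsilon$ in the parallel setting, using $O(\log n\log(mn/\varepsilon)/\varepsilon)$ matrix-vector products for an $m\times n$ matrix. They also report independent work with this dependence for packing. All these bounds contain at least two logarithms of the size of the LP, however sparse it is.

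A single logarithm of the degree is known when one side of the network has bounded degree. Ahmadi, Kuhn and Oshman [1] treat fractional matching, and Li, Ouyang and Wang [17] treat row-sparse covering. Both bounds are quadratic in $1/\varepsilon$ and depend on the coefficients. These networks have bounded arboricity, so Corollary 4.8 applies to them.

Arboricity has been used before for particular problems. For dominating set, see Lenzen and Wattenhofer [16], Alipour and Farokhnejad [2], and Dory, Ghaffari and Ilchi [10], who obtain ratio $(2\alpha+1)(1+\varepsilon)$ in $O(\log\Delta/\varepsilon)$ rounds. These ratios grow with $\alpha$. Łącki, Mitrović, Ramachandran and Sheu [15] study the allocation problem, a special packing problem, in graphs of low arboricity. Stronger sparsity assumptions allow constant time. Amiri, Siebertz and Wawrzyniak [4] $(1+\varepsilon)$-approximate covering LPs with $0/1$ constraints and bounded integer costs in graphs with an excluded minor, and Picavet [21] approximates dominating set in classes of bounded expansion. We know of no earlier $(1+\varepsilon)$-approximation for general positive LPs that benefits from low arboricity.

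Several of our tools are borrowed. The update rule in Section 4 is the primal-dual method of Chambolle and Pock with Bregman distances [8]. Our distances come from sums of shifted entropies, and shifted entropies are familiar from online covering [7]. Cutting a variable into segments is the usual way to linearize a concave piecewise linear function. An orientation that is used only in the analysis appears in [10]. Section 5 uses the scheme of [11, 14], in which every constraint is covered many times. What is new is the combination of different speeds and the proof that it is stable on sparse networks.

## 3 Model and Notation

We consider the pair

$$\min\{c^{\mathsf T}x: Ax\ge b,\ x\ge0\}\quad\text{(LP)},\qquad \max\{b^{\mathsf T}y: A^{\mathsf T}y\le c,\ y\ge0\}\quad\text{(DLP)},$$

where $A,b,c$ are non-negative and (LP) is feasible. The network $G$ has a primal node $i$ for each $x_i$ and a dual node $j$ for each $y_j$. They are adjacent if $a_{ji}>0$. A node knows its own entry of $b$ or $c$ and the entries of $A$ on its edges. Communication is synchronous, and local computation, including real arithmetic, is free. Identifiers are not needed.

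All nodes know an integer $\Delta\ge2$ that bounds the maximum degree. Where the arboricity is used, they also know a bound $\alpha$ on it, with $2\le\alpha\le\Delta$. A *$\beta$-approximation* is a pair of feasible solutions with $c^{\mathsf T}x\le\beta\, b^{\mathsf T}y$. By weak duality, both solutions are then within a factor $\beta$ of the common optimum $\mathrm{OPT}$. We write $(z)_+=\max\{z,0\}$, and $\log$ has base 2.

**Set-up.** Constraints with $b_j=0$ are deleted. A variable with $c_i=0$ is made large enough to satisfy its constraints, and it is deleted together with them. Deleted dual nodes and isolated primal nodes output 0. We then replace $a_{ji}$ by $a_{ji}/(b_jc_i)$ and rescale the variables, so that $b$ and $c$ become all-ones vectors. Let $|x|=\sum_ix_i$ and $|y|=\sum_jy_j$.

Each dual node $j$ chooses a neighbor $i(j)$ with largest $a_{ji}$ and announces $u_j=1/a_{j,i(j)}$ to its neighbors. The set-up takes $O(1)$ rounds, in which $O(1)$ input coefficients cross each edge. All our bounds on message size refer to the rounds after the set-up. Since $u/\Delta$ is feasible for (DLP),

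$$a_{ji}u_j\le1\qquad\text{and}\qquad\sum_ju_j\le\Delta\cdot\mathrm{OPT}.\tag{1}$$

**Segments.** A primal node $i$ of degree $\delta$ orders its neighbors $j_1,\dots,j_\delta$ so that $a_{j_1i}\ge\dots\ge a_{j_\delta i}$. It simulates $\delta$ *segments*. Segment $(i,l)$ has width

$$w_{(i,l)}=1/a_{j_li}-1/a_{j_{l-1}i}\ge0,$$

where $1/a_{j_0i}$ is read as 0, and it *serves* $j_l,\dots,j_\delta$. If a segment $g$ of $i$ serves $j$, we write $g\sim j$ and $a_{jg}=a_{ji}$. For every edge $\{i,j\}$, the widths telescope to

$$\sum_{g\text{ of }i,\ g\sim j}a_{jg}w_g=1.\tag{2}$$

Our algorithms keep a value $z_g\in[0,1]$ for each segment and a value $v_j\ge0$ for each dual node. These stand for $x_i=\sum_{g\text{ of }i}w_gz_g$ and $y_j=u_jv_j$. Accordingly, we put $|z|=\sum_gw_gz_g$ and $|v|=\sum_ju_jv_j$. The *load* of $g$ and the *coverage* of $j$ are

$$L_g(v)=\sum_{j:\,g\sim j}a_{jg}u_jv_j,\qquad C_j(z)=\sum_{g:\,g\sim j}a_{jg}w_gz_g.$$

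The part of $C_j(z)$ that comes from the segments of $i$ is the *contribution* of $i$ to $j$. By (2) it lies in $[0,1]$. Note that $C_j(z)\le(Ax)_j$ and $L_{(i,1)}(v)=(A^{\mathsf T}y)_i$. We also use the bilinear form

$$M(z,v)=\sum_gw_gz_gL_g(v)=\sum_ju_jv_jC_j(z).$$

**Layers.** Let $P_s,D_s\ge2$ for $s=1,\dots,k$. We say that $G$ has *profile* $(P_s,D_s)_{s\le k}$ if its edges can be partitioned into $k$ *layers* such that, in layer $s$, every primal node has degree at most $P_s$ and every dual node has degree at most $D_s$.

If $G$ is a union of $\alpha$ forests, root each tree and assign each edge to its child endpoint. Every node receives at most $\alpha$ edges. The edges assigned to dual nodes and those assigned to primal nodes form two layers, so $G$ has profile $((\Delta,\alpha),(\alpha,\Delta))$.

## 4 LP Algorithm

In this section the nodes know a profile of $G$ and a number $\varepsilon\in(0,1]$. They do not know the layers. Let $p_s=\ln(1+P_s)$ and $q_s=\ln(1+D_s)$, both of which exceed 1. Define

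$$R=\Big\lceil150k^2\max_sp_sq_s\Big\rceil,\quad T=\Big\lceil\frac{9R}{\varepsilon}\Big\rceil,\quad\eta=\frac1{T\Delta},\quad\tau_s=\frac R{kq_s},\quad\sigma_s=\frac R{kp_s}.$$

Then

$$150k\le\tau_s,\sigma_s\le R/k\qquad\text{and}\qquad\sigma_s\tau_s\ge150R.\tag{3}$$

Every segment keeps a counter $X_g\in[0,R]$, and every dual node keeps a counter $Y_j\in[0,R]$. The counters determine the values through $X_g=\theta(z_g)$ and $Y_j=\psi(v_j)$, where

$$\theta(z)=\sum_s\tau_s\ln(1+D_sz),\qquad\psi(v)=\sum_s\sigma_s\ln(1+P_sv).$$

Both functions are increasing concave bijections from $[0,1]$ to $[0,R]$. For the profile given by the arboricity, they produce the two speeds described in the introduction. We write $[X]$ for the point of $[0,R]$ closest to $X$.

> **Algorithm 1.** At time 0, all counters, values, loads and coverages are 0. In steps 2 and 4, messages are rounded down to multiples of $\eta/\Delta$.
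>
> For $t=1,\dots,T$:
>
> 1. Each segment sets $\gamma_g^t=\tilde L_g^{t-1}-1$, $\ X_g^t=[X_g^{t-1}+\gamma_g^t]$ and $z_g^t=\theta^{-1}(X_g^t)$.
> 2. Each primal node sends to each neighbor $j$ its contribution to $C_j(z^t)$. Node $j$ adds up the messages to get $\tilde C_j^t$.
> 3. Each dual node sets $h_j^t=1-2\tilde C_j^t+\tilde C_j^{t-1}$, $\ Y_j^t=[Y_j^{t-1}+h_j^t]$ and $v_j^t=\psi^{-1}(Y_j^t)$.
> 4. Each dual node sends $a_{ji}u_jv_j^t$ to each neighbor $i$. Each segment adds up the messages of the nodes it serves to get $\tilde L_g^t$.
>
> Finally, with all sums over $t$ running from 1 to $T$:
>
> 5. Each dual node $j$ sends its deficit $f_j=(T-2R-\sum_t\tilde C_j^t)_+$ to $i(j)$.
> 6. Each segment computes its excess $E_g=(\sum_t\tilde L_g^t-T-2R)_+$. Each primal node $i$ sends $r_{j_li}=E_{(i,l)}-E_{(i,l+1)}$ to $j_l$, where $E_{(i,\delta+1)}=0$.
> 7. The output is
> $$x_i=\frac{\sum_t\sum_{g\text{ of }i}w_gz_g^t+\sum_{j:\,i(j)=i}u_jf_j}{T-2R},\qquad y_j=\frac{u_j\sum_tv_j^t-\max_{i:\,a_{ji}>0}r_{ji}/a_{ji}}{T+2R+1}.$$

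Write $L_g^t=L_g(v^t)$ and $C_j^t=C_j(z^t)$. The rounded sums are non-negative and satisfy

$$L_g^t-\eta\le\tilde L_g^t\le L_g^t,\qquad C_j^t-\eta\le\tilde C_j^t\le C_j^t.$$

For the analysis, fix a partition into layers. We write $g\sim_sj$ if $g\sim j$ and the underlying edge lies in layer $s$. Let $L_{g,s}^t$ and $C_{j,s}^t$ be the parts of the load and the coverage that come from layer $s$. By (1) and (2),

$$\sum_{j:\,g\sim_sj}\frac{a_{jg}u_j}{P_s}\le1,\qquad\sum_{g:\,g\sim_sj}\frac{a_{jg}w_g}{D_s}\le1.\tag{4}$$

All summands of $\theta$ and $\psi$ are increasing. Hence, for $z\ge z'$, $v\ge v'$ and every $s$,

$$\frac{z+1/D_s}{z'+1/D_s}\le e^{(\theta(z)-\theta(z'))/\tau_s},\qquad\frac{v+1/P_s}{v'+1/P_s}\le e^{(\psi(v)-\psi(v'))/\sigma_s}.\tag{5}$$

The first two lemmas show that a coverage cannot fall quickly, and that a segment with a high load has already reached the value 1.

**Lemma 4.1.** *For every dual node $j$ and every $t\ge1$,*

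$$C_j^{t-1}\le\frac{9C_j^t+1}8\qquad\text{and}\qquad h_j^t\le2-\frac78C_j^t.$$

*Proof.* Since $\gamma_g^t\ge-1$, a counter $X_g$ falls by at most 1 per iteration. By (3) and (5), for every $s$,

$$z_g^{t-1}-z_g^t\le(e^{1/\tau_s}-1)(z_g^t+1/D_s)\le\frac{z_g^t+1/D_s}{8k}.$$

Multiply by $a_{jg}w_g$ and sum over $g\sim_sj$. By (4), this gives $C_{j,s}^{t-1}-C_{j,s}^t\le(C_{j,s}^t+1)/(8k)$. Summing over $s$ proves the first claim. The second follows from the first, because $h_j^t\le1+2\eta-2C_j^t+C_j^{t-1}$ and $\eta\le1/4$. □

In particular, $Y_j$ rises by at most 2 per iteration. Therefore (5) gives

$$v_j^t+1/P_s\le e^{2/\sigma_s}(v_j^{t-1}+1/P_s).\tag{6}$$

**Lemma 4.2.** *If $X_g^t<R$, then $L_{g,s}^t+1\le\tau_s/5$ for every layer $s$. In particular, $L_g^t\le R$.*

*Proof.* By (4) and (6), the quantity $L_{g,s}+1$ grows by a factor of at most $e^{2/\sigma_s}$ per iteration. Suppose that $L_{g,s}^t+1>\tau_s/5$, and let $m=\lfloor\sigma_s/2\rfloor\ge\sigma_s/3$. Then $L_{g,s}^{t'}+1>\tau_s/(5e)>1$ for all $t'\ge0$ with $t-m\le t'\le t$. As $L_{g,s}^0=0$, this forces $t>m$.

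Each of the last $m$ increments $\gamma_g^{t-m+1},\dots,\gamma_g^t$ is therefore at least $\tau_s/(5e)-3$. This is at least $\tau_s/20$, since $\tau_s\ge150$. By (3), the increments add up to at least $\sigma_s\tau_s/60\ge R$. All of them are positive, so $X_g^t=R$, a contradiction.

The last claim follows from $\sum_s\tau_s\le R$. □

Next we measure how far the values move. Let $\dot z^t=z^t-z^{t-1}$ and $\dot v^t=v^t-v^{t-1}$. Define the non-negative Bregman distances

$$d_g^t=\int_{z_g^{t-1}}^{z_g^t}\big(\theta(\xi)-X_g^{t-1}\big)\,d\xi,\qquad e_j^t=\int_{v_j^{t-1}}^{v_j^t}\big(\psi(\xi)-Y_j^{t-1}\big)\,d\xi,$$

and put $e_j^0=0$. Let

$$Z_{g,s}^t=\max\{z_g^t,z_g^{t-1}\}+1/D_s,\qquad V_{j,s}^t=\max\{v_j^t,v_j^{t-1}\}+1/P_s.$$

The derivatives $\theta'(\xi)=\sum_s\tau_s/(\xi+1/D_s)$ and $\psi'(\xi)=\sum_s\sigma_s/(\xi+1/P_s)$ are decreasing. Bounding each by its value at the larger endpoint gives

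$$d_g^t\ge\sum_s\frac{\tau_s(\dot z_g^t)^2}{2Z_{g,s}^t},\qquad e_j^t\ge\sum_s\frac{\sigma_s(\dot v_j^t)^2}{2V_{j,s}^t}.\tag{7}$$

Lemma 4.2 has no counterpart for the coverage, which can be very large. The next lemma takes its place. It uses the fact that a highly covered node has just made a large move.

**Lemma 4.3.** *If $C_j^{t-1}>8$, then $C_j^{t-1}|\dot v_j^t|\le\frac85(e_j^t+e_j^{t-1})$.*

*Proof.* We omit the index $j$. Since $C^0=0$, we have $t\ge2$. Lemma 4.1 gives $C^t>7$, so $h^t<0$ and $v^t\le v^{t-1}$. If $v^{t-1}=0$, then $\dot v^t=0$ and we are done.

Otherwise $Y^{t-1}>0$. By Lemma 4.1, $h^{t-1}\le2-\frac78C^{t-1}\le-\frac58C^{t-1}$. The counter was therefore not truncated in iteration $t-1$, and

$$\omega:=Y^{t-2}-Y^{t-1}\ge\tfrac58C^{t-1}.$$

Let $\mu=\psi'(v^{t-1})$. By (7), $e^t\ge\mu(\dot v^t)^2/2$. By concavity, $\psi(v^{t-1}+\xi)\le Y^{t-1}+\mu\xi$. Thus $v^{t-2}-v^{t-1}\ge\omega/\mu$, and

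$$e^{t-1}=\int_{v^{t-1}}^{v^{t-2}}\big(Y^{t-2}-\psi(\xi)\big)\,d\xi\ge\int_0^{\omega/\mu}(\omega-\mu\xi)\,d\xi=\frac{\omega^2}{2\mu}.$$

The inequality of arithmetic and geometric means now gives $e^t+e^{t-1}\ge\omega|\dot v^t|$. □

The following stability estimate is the core of the analysis.

**Lemma 4.4.** *We have*

$$\sum_{t=1}^T|M(\dot z^t,\dot v^t)|\le\sum_{t=1}^T\Big(\sum_gw_gd_g^t+\sum_ju_je_j^t\Big).$$

*Proof.* Fix $t$ and a pair $g\sim_sj$. Abbreviate $Z=Z_{g,s}^t$, $V=V_{j,s}^t$ and $Z_0=z_g^{t-1}+1/D_s$. We claim that

$$|\dot z_g^t|\,|\dot v_j^t|\le\frac{2V(\dot z_g^t)^2}{Z}+\frac{Z_0(\dot v_j^t)^2}{4V}.\tag{8}$$

If $Z\le2Z_0$, this follows from the inequality of arithmetic and geometric means. If $Z>2Z_0$, then $\dot z_g^t=Z-Z_0>Z/2$. As $|\dot v_j^t|\le V$, the first term alone then bounds the left side.

We multiply (8) by $a_{jg}w_gu_j$ and sum over all pairs. The left sides add up to at least $|M(\dot z^t,\dot v^t)|$. We bound the two terms on the right separately.

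*First term.* Only segments with $\dot z_g^t\ne0$ matter. If $z_g$ rises, then $X_g^{t-1}<R$ and Lemma 4.2 applies at time $t-1$. If $z_g$ falls, then $L_g^{t-1}\le1+\eta$. In both cases $L_{g,s}^{t-1}+1\le\tau_s/5$ for all $s$. By (4) and (6),

$$\sum_{j:\,g\sim_sj}a_{jg}u_jV_{j,s}^t\le e^{2/\sigma_s}(L_{g,s}^{t-1}+1)\le\tau_s/4.$$

By (7), the first terms add up to at most $\sum_gw_gd_g^t$.

*Second term.* By (4), the second terms add up to at most $\sum_ju_jQ_j^t$, where

$$Q_j^t=\sum_s(C_{j,s}^{t-1}+1)\frac{(\dot v_j^t)^2}{4V_{j,s}^t}.$$

By (3) and (7), $\sum_s(\dot v_j^t)^2/(4V_{j,s}^t)\le e_j^t/300$. If $C_j^{t-1}\le8$, it follows that $Q_j^t\le9e_j^t/300$. If $C_j^{t-1}>8$, then $|\dot v_j^t|\le V_{j,s}^t$ and Lemma 4.3 give

$$Q_j^t\le\frac{C_j^{t-1}|\dot v_j^t|}4+\frac{e_j^t}{300}\le\frac25(e_j^t+e_j^{t-1})+\frac{e_j^t}{300}.$$

In both cases $Q_j^t\le(e_j^t+e_j^{t-1})/2$. Hence $\sum_tQ_j^t\le\sum_te_j^t$, which completes the proof. □

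We now compare the two objective values. Let $S_z=\sum_t|z^t|$ and $S_v=\sum_t|v^t|$. Define the total *overflows* of the counters by

$$O_g=\sum_t(X_g^{t-1}+\gamma_g^t-R)_+,\qquad O_j=\sum_t(Y_j^{t-1}+h_j^t-R)_+.$$

**Lemma 4.5.** *We have*

$$S_z+\sum_gw_g\big(O_g+z_g^TL_g^T\big)+\sum_ju_jO_j\le(1+2\eta)S_v.$$

*Proof.* Let $F(z)=\int_0^z(\theta(z)-\theta(\xi))\,d\xi$, so that $F\ge0$ and $F(0)=0$. Expanding the definitions shows that

$$z_g^t(X_g^t-X_g^{t-1})=F(z_g^t)-F(z_g^{t-1})+d_g^t.$$

If the counter is truncated at 0, then $z_g^t=0$. If it is truncated at $R$, then $z_g^t=1$. Hence, in all cases,

$$z_g^t\gamma_g^t=z_g^t(X_g^t-X_g^{t-1})+(X_g^{t-1}+\gamma_g^t-R)_+.$$

Summing over $t$, and arguing in the same way for dual nodes, we obtain

$$\sum_tz_g^t\gamma_g^t\ge O_g+\sum_td_g^t,\qquad\sum_tv_j^th_j^t\ge O_j+\sum_te_j^t.\tag{9}$$

On the other hand, the definitions of $\gamma$ and $h$ give

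$$\begin{aligned}\sum_gw_gz_g^t\gamma_g^t+\sum_ju_jv_j^th_j^t&\le(1+2\eta)|v^t|-|z^t|+M(z^t,v^{t-1})+M(z^{t-1},v^t)-2M(z^t,v^t)\\&=(1+2\eta)|v^t|-|z^t|-M(\dot z^t,\dot v^t)+M(z^{t-1},v^{t-1})-M(z^t,v^t).\end{aligned}$$

Sum this over $t$ and insert (9). The last two terms telescope to $-M(z^T,v^T)=-\sum_gw_gz_g^TL_g^T$. By Lemma 4.4, the distances $d_g^t$ and $e_j^t$ absorb the terms $M(\dot z^t,\dot v^t)$. What remains is the claim. □

The overflows pay for the corrections in steps 5 and 6.

**Lemma 4.6.** *The output is feasible for* (LP) *and* (DLP), *and*

$$(T-2R)|x|\le S_z+\sum_ju_jO_j,\qquad(T+2R+1)|y|\ge S_v-\sum_gw_g\big(O_g+z_g^TL_g^T\big).$$

*Proof.* We begin with $x$. Since $a_{j,i(j)}u_j=1$, we have $(T-2R)(Ax)_j\ge\sum_t\tilde C_j^t+f_j\ge T-2R$. So $x$ is feasible.

Let $t'\in\{0,\dots,T\}$ be the last time with $\tilde C_j^{t'}<1$. Truncation removes a total of $O_j$ from the counter, so $\sum_{t\le t'}h_j^t\le R+O_j$. Therefore

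$$\sum_{t\le T}(1-\tilde C_j^t)\le\sum_{t\le t'}(1-\tilde C_j^t)=\sum_{t\le t'}h_j^t+\tilde C_j^{t'}\le R+O_j+1.$$

Hence $f_j\le O_j$, which gives the bound on $|x|$.

We turn to $y$. For $j=j_l$, the loads of the segments $(i,l)$ and $(i,l+1)$ differ only by the message of $j$. Thus $0\le r_{ji}\le a_{ji}u_j\sum_tv_j^t$, and $y\ge0$. Since $\sum_jr_{ji}=E_{(i,1)}$,

$$(T+2R+1)(A^{\mathsf T}y)_i\le\sum_tL_{(i,1)}^t-E_{(i,1)}\le T+2R+\eta T.$$

As $\eta T\le1$, the vector $y$ is feasible.

Summation by parts gives $\sum_jr_{ji}/a_{ji}=\sum_{g\text{ of }i}w_gE_g$. Consequently $(T+2R+1)|y|\ge S_v-\sum_gw_gE_g$, and it remains to bound $E_g$. We have

$$\sum_t\tilde L_g^t-T=\sum_t\gamma_g^t+\tilde L_g^T\le R+O_g+L_g^T.$$

Either $z_g^T=1$, or $L_g^T\le R$ by Lemma 4.2. In both cases $L_g^T\le R+z_g^TL_g^T$. Thus $E_g\le O_g+z_g^TL_g^T$. □

**Theorem 4.7.** *Suppose that the nodes know $\Delta$ and a profile $(P_s,D_s)_{s\le k}$ of $G$. For every $\varepsilon\in(0,1]$, Algorithm 1 computes a $(1+\varepsilon)$-approximation of* (LP) *and* (DLP) *in*

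$$O(T)=O\Big(\frac{k^2}{\varepsilon}\,\max_s\,\log P_s\log D_s\Big)$$

*rounds. It is deterministic, and after the set-up all messages have $O(\log(T\Delta))$ bits.*

*Proof.* Lemmas 4.5 and 4.6 give

$$(T-2R)|x|\le(T+2R+1)|y|+2\eta S_v.$$

By (1) and the feasibility of $x$, we have $\eta S_v\le\eta T\Delta\cdot\mathrm{OPT}\le|x|$. Hence $(T-3R)|x|\le(T+3R)|y|$. Since $T\ge3R+6R/\varepsilon$, it follows that $|x|\le(1+\varepsilon)|y|$.

Each iteration takes two rounds, and steps 5 and 6 take one more. Every message is a multiple of $1/(T\Delta^2)$ in $[0,T]$. □

The profile $((\Delta,\alpha),(\alpha,\Delta))$ yields our main result.

**Corollary 4.8.** *If the nodes know upper bounds $\alpha$ and $\Delta$ on the arboricity and the maximum degree of $G$, where $2\le\alpha\le\Delta$, then for every $\varepsilon\in(0,1]$ a $(1+\varepsilon)$-approximation of* (LP) *and* (DLP) *can be computed deterministically in $O(\log\alpha\log\Delta/\varepsilon)$ rounds. After the set-up, all messages have $O(\log(\Delta/\varepsilon))$ bits.*

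With more layers, both maximum degrees can be replaced by averages. For a non-empty subgraph $H$ without isolated nodes, let $\bar d_p(H)$ and $\bar d_d(H)$ be the average degrees of its primal and its dual nodes.

**Corollary 4.9.** *Suppose that the nodes know $\Delta$ and a number $\lambda\ge2$ such that*

$$\log(2\bar d_p(H))\cdot\log(2\bar d_d(H))\le\lambda$$

*for all such subgraphs $H$ of $G$. Then for every $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximation can be computed deterministically in $O(\lambda\log^2\lambda/\varepsilon)$ rounds. After the set-up, all messages have $O(\log(\lambda\Delta/\varepsilon))$ bits.*

*Proof.* Round $\lambda$ up to a power of two. Taking $H$ to be a star shows that all degrees are at most $2^\lambda$.

Let $0\le s\le\log\lambda$. By assumption, every non-empty subgraph has a primal node of degree at most $2^{2^s}$ or a dual node of degree at most $2^{\lambda/2^s}$. Delete such nodes one at a time, and call an edge *$s$-primal* if it is deleted together with its primal endpoint. For $s=\log\lambda$ we can delete the primal nodes first, so that every edge is $s$-primal.

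Put each edge into layer $s$ for the smallest $s$ for which it is $s$-primal. In layer $s$, the primal degrees are at most $P_s=2^{2^s}$. The dual degrees are at most $D_s=2^{2\lambda/2^s}$. This is clear for $s=0$, and for $s\ge1$ it holds because no edge of the layer is $(s-1)$-primal. We have found a profile with $1+\log\lambda$ layers and $\log P_s\log D_s=2\lambda$, and Theorem 4.7 applies. □

**Remark.** Kuhn, Moscibroda and Wattenhofer [13] prove that, in the worst case, $t$-round algorithms for vertex cover have ratio at least $\Delta^{\Omega(1/t)}/t$, even with unbounded messages. Rounding at $1/2$ transfers this bound to the LP relaxation. In its network all dual nodes have degree two, so the arboricity is at most two. For bounded $\alpha$ and fixed $\varepsilon$, Corollary 4.8 is therefore optimal up to a factor $O(\log\log\Delta)$.

## 5 Fast LP Algorithm

We now allow a large ratio and reduce the number of rounds further. The two speeds become two consecutive stages. The first stage has many short phases, and the second has few long ones.

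Fix an integer $K\ge2$. A phase works with a set of *active* dual nodes and a vector $v$ that is zero on the other dual nodes. Every $v_j$ is known to the neighbors of $j$. The phase has an integer parameter $B\ge1$.

> **Procedure cover($B$).** Initially $z=0$ and all active nodes are unmarked. For $n=-B,\dots,0$:
>
> 1. Each segment whose load from unmarked nodes exceeds 2 sets $z_g=K^n$.
> 2. The primal nodes send their contributions, rounded down to multiples of $1/\Delta$.
> 3. Each unmarked node whose received contributions add up to at least 1 becomes marked and informs its neighbors.

A marked node has coverage at least 1. A node that is still unmarked after a step has coverage less than 2.

**Lemma 5.1.** *Suppose that the edges at active nodes can be split into two classes with the following properties. Every dual node has at most $K^B$ edges of the first class. At every primal node $i$, the sum of $a_{ji}u_jv_j$ over the edges of the second class is at most 1. Then, after* cover($B$):

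*(i) at every primal node $i$, the sum of $a_{ji}u_jv_j$ over the unmarked neighbors is at most 2;*

*(ii) $|z|\le2K|v|$.*

*Proof.* Suppose that (i) fails at $i$, and let $j_l$ be the first unmarked neighbor in the order of $i$. The segments $(i,1),\dots,(i,l)$ serve all unmarked neighbors, so they were set to 1 in the last step. By (2), the contribution of $i$ to $j_l$ was then 1. Hence $j_l$ is marked, a contradiction.

For (ii), let $C_j'$ be the coverage of $j$ through edges of the first class. A segment that is raised in some step has load at least 1 from unmarked nodes through such edges. The increase of $|z|$ in that step is therefore at most the sum, over the nodes $j$ unmarked at its start, of $u_jv_j$ times the increase of $C_j'$. It suffices to show that $C_j'\le2K$ after the last step that $j$ enters unmarked.

If this is the first step, then $C_j'\le K^B\cdot K^{-B}=1$ by (2). Otherwise, the coverage of $j$ was less than 2 before the step. Loads from unmarked nodes only decrease, so a segment that is raised was also raised in the preceding step. Every $z_g$ thus grows by a factor of at most $K$, and $C_j'\le2K$. □

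Let $a=\lceil\log_K\alpha\rceil$ and $d=\lceil\log_K\Delta\rceil$. After each call of the procedure, the marked nodes divide $v_j$ by $K$, and the unmarked active nodes multiply $v_j$ by $K$. The primal nodes can follow these updates from the marks.

> **Algorithm 2.**
>
> *Stage 1.* All dual nodes are active and start with $v_j=K^{-d}$. Run $N_1=4d$ phases of cover($a$). In the updates, cap $v_j$ at $K^{-a}$.
>
> *Stage 2.* The active nodes are those marked in fewer than $d$ phases of Stage 1. They start with $v_j=K^{-a-2}$. Run $N_2=4(a+5)$ phases of cover($d$), without a cap.
>
> *Output.* Let $\bar z^{(1)},\bar z^{(2)}$ be the averages, over the phases of each stage, of the computed vectors $z$. Let $\bar v^{(1)},\bar v^{(2)}$ be the averages of the vectors $v$ used in these phases. Output
> $$x_i=4\sum_{g\text{ of }i}w_g\big(\bar z_g^{(1)}+\bar z_g^{(2)}\big),\qquad y_j=\frac{u_j\big(\bar v_j^{(1)}+\bar v_j^{(2)}\big)}{8K}.$$

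**Theorem 5.2.** *If the nodes know upper bounds $\alpha$ and $\Delta$ on the arboricity and the maximum degree of $G$, where $2\le\alpha\le\Delta$, then for every $\beta\ge2$ a $\beta$-approximation of* (LP) *and* (DLP) *can be computed deterministically in*

$$O\big(\lceil\log_\beta\alpha\rceil\cdot\lceil\log_\beta\Delta\rceil\big)$$

*rounds. After the set-up, all messages have $O(\log\Delta)$ bits.*

*Proof.* We first show that Algorithm 2 computes a $64K^2$-approximation.

Lemma 5.1 applies in every phase. In Stage 1, the first class consists of the edges assigned to dual nodes as in Section 3. The second class consists of those assigned to primal nodes, and it meets the condition because $v_j\le1/\alpha$. In Stage 2, all edges belong to the first class.

If all loads are at most $4K$ before a phase, then by Lemma 5.1(i) they are at most $2K+4\le4K$ after the update. At the start of Stage 1 they are at most 1, so they stay at most $4K$ throughout that stage.

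Consider a node that is marked in fewer than $d$ phases of Stage 1. Its value falls fewer than $d$ times, so it rises fewer than $2d$ times. In more than $d$ of the $4d$ phases, the node therefore has $v_j=K^{-a}$, and $\bar v_j^{(1)}\ge K^{-a}/4$. The starting vector of Stage 2 is thus at most $4\bar v^{(1)}/K^2$. Its loads are at most $16/K\le4K$. Hence the loads are at most $4K$ throughout Stage 2 as well, and $y$ is feasible.

The load bound at $i(j)$ implies $v_j\le4K\le K^3$. If an active node is marked in $m$ phases of Stage 2, then $-a-2+N_2-2m\le3$, and so $m\ge N_2/4$. Every dual node is therefore marked in at least a quarter of the phases of one of the stages, and $x$ is feasible. By Lemma 5.1(ii),

$$|x|\le8K\big(|\bar v^{(1)}|+|\bar v^{(2)}|\big)=64K^2|y|.$$

The number of rounds is $O(N_1a+N_2d)=O(ad)$. For $\beta\ge256$, we take $K=\lfloor\sqrt\beta/8\rfloor$, for which $64K^2\le\beta\le K^{10}$. For $2\le\beta<256$, we use Corollary 4.8 with $\varepsilon=1$. □

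**Remark.** Theorem 4.8 of [14] has integer parameters $k_p,k_d$. It takes at least $k_pk_d$ rounds, and the ratio $\beta$ that it guarantees is at least $\max\{\Delta_p^{1/k_p},\Delta_d^{1/k_d}\}$. Hence $k_pk_d\ge\lceil\log_\beta\Delta_p\rceil\lceil\log_\beta\Delta_d\rceil$. For $\Delta_p,\Delta_d\ge2$, Corollary 4.8 and Theorem 5.2 are therefore at least as fast, up to a constant factor, for every ratio. For $\beta\ge\max\{\alpha,\log\Delta\}$, Theorem 5.2 takes $O(\lceil\log_\beta\Delta\rceil)$ rounds, which matches the lower bound of [13].

## 6 Randomized Rounding

In weighted set cover, $A$ is a $0/1$ matrix, $b$ is the all-ones vector, and $G$ is the incidence graph of sets and elements. We apply standard randomized rounding [22], as is done in [14].

**Theorem 6.1.** *Suppose that the nodes know the bounds $\alpha$ and $\Delta$ for the incidence graph. For every $\varepsilon\in(0,1]$, a set cover of expected cost at most $((1+\varepsilon)\ln\Delta+1)\,\mathrm{OPT}$ can be computed in $O(\log\alpha\log\Delta/\varepsilon)$ rounds. After the set-up, all messages have $O(\log(\Delta/\varepsilon))$ bits.*

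*Proof.* Compute $x$ by Corollary 4.8, and undo the scaling of Section 3. Each set $i$ joins the cover independently with probability $\min\{1,x_i\ln\Delta\}$. The expected cost of these sets is at most $(1+\varepsilon)\ln\Delta\cdot\mathrm{OPT}$.

An element $j$ remains uncovered with probability at most $e^{-\ln\Delta}=1/\Delta$. In that case it adds its cheapest set, at cost $u_j$. By (1), the expected cost of these additions is at most $\mathrm{OPT}$. □

For weighted dominating set in a graph of arboricity at most $\alpha$ and maximum degree at most $\Delta$, every vertex simulates one primal and one dual node. The resulting network is the bipartite double cover of the graph together with a perfect matching. The double cover of a forest is a forest, so this network has arboricity at most $\alpha+1$ and degree at most $\Delta+1$. We obtain an expected $O(\log\Delta)$-approximation in $O(\log\alpha\log\Delta)$ rounds. This is faster than the $O(\log^2\Delta)$ rounds of [14] whenever $\alpha=\Delta^{o(1)}$. Its ratio is better than the $O(\alpha)$ of [10] whenever $\alpha$ grows faster than $\log\Delta$.

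## 7 Conclusion

In the round complexity of covering and packing LPs, the smaller of the two maximum degrees can be replaced by the arboricity. This holds for every approximation ratio and for arbitrary non-negative coefficients, with deterministic algorithms and small messages. For bounded arboricity, a fixed accuracy is reached in $O(\log\Delta)$ rounds.

Our algorithms need upper bounds on $\alpha$ and $\Delta$, and we have not tried to remove this assumption. For bounded arboricity and fixed $\varepsilon$, a factor $\log\log\Delta$ remains between our upper bound and the lower bound of [13]. We make no claim that the factor $\log\alpha$ is necessary.
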